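# LAWS OF SMALL NUMBERS FOR ψ-MIXING SEQUENCES: HELLINGER BOUNDS FREE OF THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## Introduction

Falk and Marohn [7] base conditional curve estimation on the following fact, due to Falk and Reiss [8]. Among $n$ independent and identically distributed (iid) observations, keep those in a set of probability $p$. The resulting point process $N_n$ is within Hellinger distance $\sqrt3\,p$ of the Poisson process $N_n^*$ with the same intensity. The sample size does not enter this bound. The proof reduces the problem to the number of retained observations, and this reduction fails for dependent data.

We ask whether the bound can nevertheless stay free of $n$ for a time series with neither a Markov property nor a finite range of dependence, and what then takes the place of $p$.

The usual tools do not decide this. For the whole process in variational distance, the Chen–Stein bound of Arratia et al. [1] is of order $np^2$ at best. At the optimal regression window $p\asymp n^{-d/(d+4)}$, this diverges for $d\le 3$ covariates. The factor $(np)^{-1}$ can be recovered for counts or in weaker metrics (Barbour et al. [2], Chen and Xia [4]), and for independent observations (Roos [16]).

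Closest to our question are two other papers. Neumann [15] couples a weakly dependent sample with an independent one so that few points differ, a strong form of Hart's [11] *whitening by windowing*. De Bernardini et al. [3] compare the occupation measures of certain Markov chains with those of iid samples in variational distance, uniformly in $n$. For shuffled independent observations see also Han and Niles-Weed [10].

We will show that every stationary sequence satisfies

$$\sup_n H(N_n,N_n^*)\le C\Big\{p+p\sum_{t=1}^{\ell}\psi(t)+\sum_{j\ge1}j^{-1/2}\psi(2^j\ell)\Big\},\qquad \ell=\lceil 1/p\rceil,$$

where $\psi$ denotes the ψ-mixing coefficients of the retained observations and $C$ is universal. For a fixed summable bound on $\psi$ the order $p$ is preserved, and we find the exact asymptotic constant. Under $\psi(t)\le t^{-a}$ the worst-case order is exactly $p$, $p\log(1/p)$ or $p^a$, according as $a>1$, $a=1$ or $0<a<1$. The bound tends to zero with $p$ even if only $\psi(t)\le D(\log 2t)^{-a}$ with $a>1/2$.

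A version which allows $\psi(1)=\infty$ covers autoregression for ψ-mixing series with conditional densities bounded above and below. There the rate depends on the period of the conditioning point.

The ψ-mixing condition is a strong one. It is needed only inside the window, however, and we verify it for Gaussian autoregressive covariates. We do not know whether the last sum in the bound can be omitted. It does not affect the worst-case orders just stated.

## 1. Foundations: Local samples and their dependence coefficients

Let $E$ be a standard Borel space, and let $(\xi_i)_{i\in\mathbb Z}$ be strictly stationary with values in $E\cup\{\partial\}$. The extra value $\partial$ stands for a discarded observation. We call the time $i$ *occupied* if $\xi_i\in E$, and put

$$p:=P\{\xi_0\in E\}>0,\qquad Q:=P\{\xi_0\in\cdot\mid\xi_0\in E\},\qquad \ell:=\lceil1/p\rceil .$$

In regression, $\xi_i=Y_i$ if $X_i$ lies in the window, and $\xi_i=\partial$ otherwise.

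For finite $I\subset\mathbb Z$, let $N_I$ be the sum of the Dirac measures $\varepsilon_{\xi_i}$ over the occupied $i\in I$. Put $N_n:=N_{\{1,\dots,n\}}$, and let $N_n^*$ be a Poisson process with intensity $npQ$. Neither process records the order of its points. The Hellinger distance of laws with densities $f,g$ is $H=(\int(f^{1/2}-g^{1/2})^2)^{1/2}$. It dominates the variational distance.

For $t\ge1$ let

$$\psi(t):=\sup\Big|\frac{P(A\cap A')}{P(A)P(A')}-1\Big|,$$

where $A\in\sigma(\xi_i:i\le0)$ and $A'\in\sigma(\xi_i:i\ge t)$ have positive probability. This sequence is nonincreasing. If $\psi(t)<\infty$, a monotone class argument shows that the joint law $P_{-+}$ of this past and future satisfies

$$|P_{-+}-P_-\otimes P_+|\le\psi(t)\,P_-\otimes P_+ \tag{1}$$

as an inequality between measures.

At short lags we use a weaker coefficient. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of any $L^2(Q^j)$. For $T\subset\mathbb Z$ with $j$ elements, let $w_T$ be the $Q^j$-density of the law of $(\xi_t)_{t\in T}$ restricted to $E^j$. If there is no density, put $\|w_T\|=\infty$. Fix $m\ge1$, and call $T$ a *cluster* if its consecutive elements differ by less than $m$. Let $\kappa=\kappa_m$ be the smallest number such that

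$$\sum_{T\text{ cluster},\ \min T=0,\ |T|=j}\|w_T\|\le p\,\kappa^{j-1},\qquad j\ge2. \tag{2}$$

For $j=1$ the sum equals $p$. Repeated use of (1) gives

$$\kappa_m\le p\sum_{1\le t<m}(1+\psi(t)). \tag{3}$$

Suppose that $\psi(m)\le1$ and $\kappa<\infty$. For $t\ge1$ put $\chi_t:=p^{-2}w_{\{0,t\}}-1$ and $\chi_{-t}(y,y'):=\chi_t(y',y)$. Then $|\chi_{\pm t}|\le\psi(t)$. Define

$$\gamma_n:=p\Big\{-1+\sum_{0<|t|<n}\Big(1-\frac{|t|}n\Big)\chi_t\Big\}.$$

With $\lambda=np$, the second factorial moment measure of $N_n$ has $Q^2$-density $\lambda^2+\lambda\gamma_n$. Hence

$$\operatorname{Var}N_n(f)=\lambda\{\|f\|^2+\langle\gamma_n,f\otimes f\rangle\}. \tag{4}$$

Our bounds are expressed through

$$\eta:=mp+\kappa_m+p\sum_{t=m}^{\ell}\psi(t),\qquad \zeta:=\sum_{j\ge1}j^{-1/2}\psi(2^j\ell).$$

If $\eta\le1/2$, then $m\le\ell/2$ and $1\le p\ell\le2$. By monotonicity we then have

$$\psi(\ell)\le2\eta,\qquad p\sum_{t=m}^{4\ell}\psi(t)\le13\eta. \tag{5}$$

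**Example.** Let $U_i$ be independent and uniform on $[0,1]$, and call $i$ occupied if $U_i\le p$. Suppose first that we record $(U_i,U_{i+1})$. When $np^2\to\infty$, with probability tending to one $N_n$ contains two points of the form $(u,u')$ and $(u',u'')$. The Poisson process almost surely does not. Thus even 1-dependence is insufficient for a bound free of $n$; here $\kappa_2=\infty$. If we record only $U_{i+1}$, then $\kappa_2=p^{1/2}$, and Theorem 2.4.1 will show that this is the correct order.

The plan of the proof is to cut the sample in the middle. Making the two halves independent costs $O(\eta)$, whatever their length. Superposing independent halves then contracts all components of the likelihood ratio of degree three or more. The errors from successive cuts therefore form a geometric series. The component of degree two is not contracted, but it is determined by $\gamma_n$.

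This use of contraction comes from the renormalization view of the central limit theorem (Jona-Lasinio [13]). We work relative to a negative binomial process, because adding a point is then a bounded operation in $L^2$.

## 2. Approximation of dependent local samples

The first part of this section contains the bound, and the second examines its accuracy. Applications follow in the last two parts. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

### 2.1. The Poisson process approach

**Theorem 2.1.1. (First order Poisson process approximation under dependence).** *Suppose that $\psi(m)\le1$ and $\kappa_m<\infty$. Then, for every $n$,*

$$H(N_n,N_n^*)\le C\Big(\eta+\max_{k\le n}\|\gamma_k\|\Big) \tag{6}$$

*and*

$$H(N_n,N_n^*)\le C(\eta+\zeta). \tag{7}$$

**Corollary 2.1.2.** *Every stationary sequence satisfies*

$$\sup_nH(N_n,N_n^*)\le C\Big\{p+p\sum_{t=1}^{\ell}\psi(t)+\zeta\Big\}\le 2Cp\Big\{1+\sum_{t\ge1}\psi(t)\Big\}.$$

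The proof requires some notation and five lemmas. We consider finite signed measures on the space of finite point measures on $E$. Their convolution $*$ corresponds to superposition, and $\delta_N$ is the unit mass at the configuration $N$. Let $\nu_n$ and $\nu_n^*$ be the laws of $N_n$ and $N_n^*$, with $\nu_0=\delta_0$.

For $w\in L^2(Q^j)$, let $[w]$ be the image of $w\,dQ^j$ under $(y_1,\dots,y_j)\mapsto\sum\varepsilon_{y_i}$. Then $[w]*[w']=[w\otimes w']$. Symmetrizing $w$ leaves $[w]$ unchanged. Neither symmetrizing nor integrating out variables increases $\|w\|$.

Fix $\theta\in(0,1]$, and write $\lambda=np$ throughout. Let $R_n$ be the law of a Poisson process with random intensity $\Lambda Q$, where $\Lambda$ is gamma distributed with shape $\lambda/\theta$ and scale $\theta$. Put $R_0=\delta_0$. Then $R_a*R_b=R_{a+b}$. The probabilities $\pi_n(k)$ of having $k$ points satisfy

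$$\pi_n(0)\ge e^{-\lambda},\qquad \frac{\pi_n(k)}{\pi_n(k+1)}=\frac{(k+1)(1+\theta)}{\lambda+k\theta}. \tag{8}$$

Denote the norm of $L^2(R_n)$ by $\|\cdot\|_n$, and apply it to measures through their densities. Thus, if $\mu=\sum_k[g_k]$ with symmetric $g_k\in L^2(Q^k)$, then

$$\|\mu\|_n^2=\sum_k\|g_k\|^2/\pi_n(k).$$

**Lemma 2.1.3.** (i) *We have $\|\mu*\mu'\|_{a+b}\le\|\mu\|_a\|\mu'\|_b$. For $0\le g\le n$, we have $R_{n-g}\le e^{gp}R_n$ and $\|\mu\|_n\le e^{gp}\|\mu\|_{n-g}$.*

(ii) *Let $\lambda\ge\theta$, $w\in L^2(Q^j)$ and $\beta_j:=(2/\theta)^{(j-2)_+/2}$. Then*

$$\|[w]*\mu\|_n\le\frac2\theta\,\beta_j\|w\|\,\|\mu\|_n,\qquad \|[w]*R_n\|_n\le4\Big(1+\frac1\lambda\Big)\beta_j\|w\| .$$

**Proof.** The density of a convolution is the conditional expectation of the product of the two densities, given the superposition. Jensen's inequality gives the first claim. The rest of (i) follows from $R_n\ge\pi_g(0)R_{n-g}$.

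For $\lambda\ge\theta$, the ratio in (8) is at most $2\min\{1/\theta,(k+1)/\lambda\}$. Using the bound $2/\theta$ for all $j$ added points gives the first inequality in (ii). For the second, let $K$ have law $\pi_n$. If $j\ge2$, then

$$\sum_k\frac{\pi_n(k)^2}{\pi_n(k+j)}\le\frac{4\beta_j^2}{\lambda^2}\,\mathbb E(K+1)(K+2)\le16\beta_j^2\Big(1+\frac1\lambda\Big)^2,$$

since $\mathbb E(K+1)(K+2)=\lambda^2+\lambda\theta+4\lambda+2$. For $j=0,1$ the sum is at most $2(1+1/\lambda)$. ∎

Let $N^{(j)}(f)$ be the sum of $f$ over the ordered $j$-tuples of distinct points of $N$, counted with multiplicity. Let $\mathcal P_k$ be the closed span in $L^2(R_n)$ of the functions $N\mapsto N^{(j)}(f)$ with $0\le j\le k$ and $f$ bounded. The next lemma is a point process form of classical facts on Meixner polynomials (cf. Eagleson [5]).

For symmetric $f$ on $E^2$, put $f_1=\int f(\cdot,y)Q(dy)$, $f_0=\int f\,dQ^2$ and

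$$J(f):=N^{(2)}(f)-2(\lambda+\theta)N(f_1)+\lambda(\lambda+\theta)f_0.$$

Let $\Pi$ be the projection of $L^2(Q)$ onto the constants, and put $\Gamma:=(\mathrm{Id}+\theta\Pi)^{\otimes2}$.

**Lemma 2.1.4.** (i) *Let $\nu$ be a law with $\|\nu\|_n<\infty$, intensity $\lambda Q$ and second factorial moment density $\lambda^2+\lambda\gamma$, where $\gamma\in L^2(Q^2)$. Then $d\nu/dR_n=1+q+r$, where $r\perp\mathcal P_2$ and*

$$q=\frac{J(\Gamma^{-1}(\gamma-\theta))}{2(\lambda+\theta)}\in\mathcal P_2,\qquad \|q\|_n\le\|\gamma\|+\theta. \tag{9}$$

(ii) *Let $p\le\theta$, $\lambda\ge13\theta$ and $\{a,b\}=\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. Define $V:L^2(R_a)\to L^2(R_n)$ by $(VF)R_n=(FR_a)*R_b$. Then $V\mathcal P_2\subset\mathcal P_2$, and $\|VF\|_n\le0.465\|F\|_a$ for $F\perp\mathcal P_2$.*

**Proof.** (i) The $k$th factorial moment density of $R_n$ is the constant $e_k=\lambda(\lambda+\theta)\cdots(\lambda+(k-1)\theta)$. Hence, under $R_n$,

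$$\mathbb E\,N^{(2)}(f)N(g)=e_3f_0\langle g,1\rangle+2e_2\langle f_1,g\rangle,$$

$$\mathbb E\,N^{(2)}(f)^2=e_4f_0^2+4e_3\|f_1\|^2+2e_2\|f\|^2 .$$

Substitution gives $J(f)\perp\mathcal P_1$ and

$$\|J(f)\|_n^2=2e_2\{\|f\|^2+2\theta\|f_1\|^2+\theta^2f_0^2\}=2\lambda(\lambda+\theta)\langle\Gamma f,f\rangle. \tag{10}$$

So $J$ maps the symmetric part of $L^2(Q^2)$ isomorphically onto $\mathcal P_2\ominus\mathcal P_1$. The function $d\nu/dR_n-1$ is orthogonal to $\mathcal P_1$, and its inner product with $J(f)$ is $\lambda\langle\gamma-\theta,f\rangle$. This gives (9), since $\Gamma\ge\mathrm{Id}$.

(ii) Let $N,N'$ be independent with laws $R_a,R_b$, and put $S=N+N'$. Then $VF=\mathbb E(F(N)\mid S)$ and $V^*G=\mathbb E(G(S)\mid N)$.

The process $N$ arises from $S$ by keeping each point with probability $U$, where $U$ is beta$(ap/\theta,bp/\theta)$ distributed and independent of $S$. Therefore $VN^{(k)}(f)=\mathbb E(U^k)S^{(k)}(f)$. Moreover, $V^*S^{(k)}(f)-N^{(k)}(f)\in\mathcal P_{k-1}$. Thus $V^*V$ preserves each $\mathcal P_k$, and $V^*V-\mathbb E(U^k)$ maps $\mathcal P_k$ into $\mathcal P_{k-1}$. Being self-adjoint, $V^*V$ equals $\mathbb E(U^k)$ on $\mathcal P_k\ominus\mathcal P_{k-1}$.

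The union of the $\mathcal P_k$ is dense, because the counts in any finite partition of $E$ have an exponential moment. On $\mathcal P_2^\perp$ the squared norm of $V$ is therefore at most

$$\mathbb E(U^3)\le\Big(\frac{ap+2\theta}{\lambda+2\theta}\Big)^3\le\Big(\frac{\lambda+5\theta}{2\lambda+4\theta}\Big)^3\le0.6^3<0.465^2.\qquad∎$$

The following lemma starts the induction.

**Lemma 2.1.5.** *Let $\psi(m)\le1$, $\eta\le\theta\le10^{-4}$ and $\lambda\le13\theta$. Then $\|\nu_n-R_n\|_n$ and $\|\nu_n^*-R_n\|_n$ are at most $C_0\theta$, with $C_0$ universal.*

**Proof.** The factorial moment densities $\rho_k$ of each of the three laws satisfy

$$\|\rho_k\|/k!\le\lambda(27\theta)^{k-1}.$$

This is immediate for $\nu_n^*$ and $R_n$. For $\nu_n$, split each $k$-element set $T\subset\{1,\dots,n\}$ into its maximal clusters $T_1,\dots,T_i$. By (1), $w_T\le2^{i-1}w_{T_1}\otimes\dots\otimes w_{T_i}$. Then (2) gives

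$$\frac{\|\rho_k\|}{k!}\le\sum_{|T|=k}\|w_T\|\le\sum_{i=1}^k\binom{k-1}{i-1}2^{i-1}\lambda^i\kappa^{k-i}=\lambda(2\lambda+\kappa)^{k-1}.$$

Write any one of the three laws as $\sum[g_k]$ with symmetric $g_k$. Then $g_k\le\rho_k/k!$, and the Bonferroni inequalities give

$$0\le g_0-(1-\lambda)\le\tfrac12\int\rho_2\,dQ^2,\qquad 0\le\lambda-g_1\le\int\rho_2(\cdot,y)Q(dy).$$

By (8), $\pi_n(0)\ge1/2$ and $\pi_n(k)\ge\lambda(\theta/2)^{k-1}/(4k)$ for $k\ge1$. Consider the law which has one $Q$-distributed point with probability $\lambda$, and no point otherwise. Its squared distance in $\|\cdot\|_n$ from each of the three laws is at most

$$2(27\lambda\theta)^2+4\lambda(54\theta)^2+4\lambda\sum_{k\ge2}k(1458\,\theta)^{k-1}\le C\theta^2 .$$

The triangle inequality completes the proof. ∎

We now bound the cost of a cut. No observations near the cut are discarded.

**Lemma 2.1.6.** *Let $\psi(m)\le1$, $\eta\le\theta\le10^{-4}$, $\lambda\ge\theta$ and $n=a+b$ with $a,b\ge1$. Suppose that, for some $B\ge1$, we have $\|\nu_k-R_k\|_k\le B\theta\le1$ for all $k<n$. Then*

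$$\|\nu_n-\nu_a*\nu_b\|_n\le CB\Delta_n,$$

*where*

$$\Delta_n:=\psi(\ell)+\Big(p+\frac1n\Big)\Big\{m(mp+\kappa)+p\sum_{t=m}^{n\wedge2\ell}t\,\psi(t)\Big\}\le C\eta. \tag{11}$$

**Proof.** The inequality in (11) follows from (5), because $n\ge m$ and $(p+1/n)(n\wedge2\ell)\le5$.

Put $M=10B(1+1/\lambda)$. Let $0\le a'\le a$, $0\le b'\le b$ and $g=n-a'-b'$. Lemma 2.1.3(i) gives $\|\nu_{a'}*\nu_{b'}-R_{n-g}\|_{n-g}\le3B\theta$. Both parts of that lemma then yield, for nonnegative $w\in L^2(Q^j)$,

$$\|[w]*\nu_{a'}*\nu_{b'}\|_n\le Me^{gp}\beta_j\|w\|. \tag{12}$$

Index the sample by $-a+1,\dots,b$. Put $L_u=N_{\{i:-a<i\le-u\}}$ and $L'_v=N_{\{i:v<i\le b\}}$. Define random signed measures

$$\sigma_u=\delta_{L_u}-\delta_{L_{u+1}}\quad(0\le u<\ell),\qquad \sigma_\ell=\delta_{L_\ell},$$

and define $\sigma_v'$ in the same way from the $L_v'$. Their sums are $\delta_{L_0}$ and $\delta_{L_0'}$, so

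$$\nu_n-\nu_a*\nu_b=\sum_{u,v=0}^{\ell}D_{uv},\qquad D_{uv}=\mathbb E(\sigma_u*\sigma_v')-\mathbb E\sigma_u*\mathbb E\sigma_v'.$$

Terms with $u\ge a$ or $v\ge b$ vanish, since one factor is then nonrandom. We omit them.

For $u<\ell$, the measure $\sigma_u$ vanishes unless $-u$ is occupied. In that case, let $T$ be the maximal cluster of occupied times in $(-a,-u]$ which contains $-u$. Then $L_u=N_T+N_{\{i:-a<i\le\min T-m\}}$. Sum over the possible $T$, keeping only the requirement that all times in $T$ be occupied. By (1),

$$\mathbb E|\sigma_u|\le2\sum_T\big([w_T]+[w_T^-]\big)*\nu_{a(T)}. \tag{13}$$

Here $w_T^-$ is $w_T$ with the variable at time $-u$ integrated out, and $a-u-m|T|\le a(T)\le a$. The same argument applies to $\sigma_v'$.

We have $e^{\ell p}\le e^2$, $e^{mp}\le2$ and $2\kappa(2/\theta)^{1/2}\le1/2$. For $u,v<\ell$, it therefore follows from (2), (12) and (13) that

$$\big\|\mathbb E|\sigma_u|*\mathbb E|\sigma_v'|\big\|_n\le CMp^2\sum_{i,j\ge1}\kappa^{i+j-2}2^{i+j}\beta_{i+j}\le CMp^2. \tag{14}$$

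Since $\mathbb E|\sigma_\ell|=\nu_{a-\ell}$ and $\mathbb E|\sigma_\ell'|=\nu_{b-\ell}$, the corresponding bound is $CMp$ if exactly one index equals $\ell$, and $CM$ if both do.

Put $t=u+v+1$. If $t\ge m$, then (1) gives

$$|D_{uv}|\le\psi(t)\,\mathbb E|\sigma_u|*\mathbb E|\sigma_v'|.$$

There are at most $t$ pairs with a given $t$. So the terms with $u,v<\ell$ and $t\ge m$ contribute at most $CMp^2\sum_{t=m}^{n\wedge2\ell}t\psi(t)$. An index $\ell$ occurs only if $n>\ell$, in which case $M\le20B$. All terms with such an index contribute at most $CM(2\ell p+1)\psi(\ell)\le CB\psi(\ell)$.

If $t<m$, we use

$$|D_{uv}|\le\mathbb E(|\sigma_u|*|\sigma_v'|)+\mathbb E|\sigma_u|*\mathbb E|\sigma_v'|.$$

By (14), the second terms contribute at most $CMm^2p^2$ in total.

In the first term, the left cluster ending at $-u$ and the right cluster starting at $v+1$ unite into one cluster $T$. The times between $-u$ and $v+1$ play no role. We separate $T$ from the two outer remainders by applying (1) twice. Its contribution is then bounded by four times a sum of four measures of the form in (12). Each of these has at most $|T|$ variables, $\|w\|\le\|w_T\|$ and $g\le(|T|+1)m$.

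The set $T$ determines $u$ and $v$. A cluster with $j$ elements has at most $jm$ translates which meet both sides of the cut. The first terms therefore contribute at most

$$CM\sum_{j\ge2}jm\,p\kappa^{j-1}2^{j+1}\beta_j\le CMmp\kappa .$$

Since $Mp=10B(p+1/n)$, these contributions add up to at most $CB\Delta_n$. ∎

It remains to control $\gamma_n$. The dyadic decomposition below is in the spirit of Ibragimov's [12] variance estimate. Testing many scales at once produces the weights $j^{-1/2}$.

**Lemma 2.1.7.** *If $\psi(m)\le1$ and $\eta+\zeta\le c$, then $\sup_n\|\gamma_n\|\le C(\eta+\zeta)$.*

**Proof.** Assume inductively that $\|\gamma_k\|\le1$ for $k<n$. For each $j\ge1$, divide $\{1,\dots,n\}$ into consecutive blocks of length $s_j=2^j\ell$, the last one possibly shorter.

Pairs $i<i'$ in equal or adjacent blocks of level 1 have $i'-i<4\ell$. Assign every other pair to the highest level at which its blocks are neither equal nor adjacent. The pairs of level $j$ form at most $2n/s_j$ rectangles $I\times I'$, with one or two full blocks between $I$ and $I'$.

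Put $D_{II'}=p^2\sum_{i\in I,i'\in I'}\chi_{i'-i}$. Let $d_j$ be the maximum of $\|D_{II'}\|/(ps_j)$ over the rectangles of level $j$, or zero if there are none. By (2) and (5),

$$\|\gamma_n\|\le p+2p\sum_{1\le t<4\ell}\|\chi_t\|+4\sum_jd_j\le C\eta+4\sum_jd_j. \tag{15}$$

Fix $L\ge1$, and consider the nonempty levels with $L\le j<2L$. By stationarity we can translate a maximizing rectangle of each level so that

$$I_j\subset(-2s_j,-s_j/2],\qquad I_j'\subset(s_j/2,2s_j].$$

Put $Z_j=(N_{I_j}-\mathbb EN_{I_j})/(ps_j)^{1/2}$, and define $Z_j'$ likewise. Let each $f_j$ be a finite sum of tensor products of bounded functions, with $\|f_j\|\le1$. Put

$$\Phi=\sum_j(Z_j\otimes Z_j')(f_j),\qquad\text{so that}\qquad \mathbb E\Phi=\sum_j\frac{\langle D_{I_jI_j'},f_j\rangle}{ps_j}.$$

Let $\mathbb E_0$ denote expectation when the families $(Z_j)$ and $(Z_j')$ are made independent of each other. Then $\mathbb E_0\Phi=0$, and (1) gives $|\mathbb E\Phi|\le\psi(s_L)(\mathbb E_0\Phi^2)^{1/2}$.

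By (4) and the induction hypothesis, the bilinear form $(f,g)\mapsto\mathbb E\,Z_j(f)Z_k(g)$ on $L^2(Q)$ has norm at most 2. If $|j-k|\ge3$, the two intervals are at distance at least $s_L$, and (1) improves this bound to $2\psi(s_L)$. The same holds for the $Z_j'$. Operator norms multiply under tensor products, and $L^{1/2}\psi(s_L)\le\zeta\le1$. Hence

$$\mathbb E_0\Phi^2\le20L+4L^2\psi(s_L)^2\le24L .$$

Taking the supremum over the $f_j$, we obtain

$$\sum_{L\le j<2L}d_j\le5L^{1/2}\psi(s_L)\le10\sum_{L/2<j\le L}j^{-1/2}\psi(s_j).$$

Summing over $L=1,2,4,\dots$ gives $\sum d_j\le10\zeta$. By (15), $\|\gamma_n\|\le C(\eta+\zeta)$, which is at most 1 if $c$ is small. ∎

**Proof of Theorem 2.1.1.** Put $B=C_0+2$. Let $c_0\le1$ and $\theta_0\le\min\{10^{-4},1/B\}$ be universal constants to be chosen below. Put

$$\theta=\max\Big\{\eta/c_0,\ \max_{k\le n}\|\gamma_k\|\Big\}.$$

Since $H\le\sqrt2$, we may assume that $\theta\le\theta_0$.

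We show by induction on $k\le n$ that $\|\nu_k\|_k<\infty$, and that the decomposition $1+q_k+r_k$ of Lemma 2.1.4 satisfies $\|r_k\|_k\le C_0\theta$. By (9), this implies $\|\nu_k-R_k\|_k\le B\theta$.

For $kp\le13\theta$ the claim follows from Lemma 2.1.5. Otherwise let $a=\lfloor k/2\rfloor$, $b=k-a$ and $\mu_i=\nu_i-R_i$. Then

$$\nu_k-R_k=\mu_a*R_b+R_a*\mu_b+\mu_a*\mu_b+(\nu_k-\nu_a*\nu_b).$$

All four terms have finite norm by Lemmas 2.1.3 and 2.1.6. Projecting onto $\mathcal P_2^\perp$ and applying Lemma 2.1.4(ii), we get

$$\|r_k\|_k\le0.93\max\{\|r_a\|_a,\|r_b\|_b\}+B^2\theta^2+CB\Delta_k. \tag{16}$$

Now $\Delta_k\le Cc_0\theta$. For sufficiently small $c_0$ and $\theta_0$, the last two terms total at most $0.07\,C_0\theta$. This closes the induction.

The same induction applies to $\nu_k^*$, for which $\gamma=0$ and $\nu_k^*=\nu_a^**\nu_b^*$. Since $|x^{1/2}-1|\le|x-1|$ for $x\ge0$,

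$$H(N_n,N_n^*)\le\|\nu_n-R_n\|_n+\|\nu_n^*-R_n\|_n\le2B\theta.$$

This proves (6). Inequality (7) follows from Lemma 2.1.7 if $\eta+\zeta\le c$, and is trivial otherwise. ∎

**Proof of Corollary 2.1.2.** If $\psi(\ell)>1$, the first inequality is trivial. Otherwise let $m\le\ell$ be the first index with $\psi(m)\le1$. By (3), $\eta\le p+3p\sum_{t\le\ell}\psi(t)$, and (7) applies whenever this is finite. For the second inequality, monotonicity gives $\psi(s)\le s^{-1}\sum_t\psi(t)$, so $\zeta\le p\sum_t\psi(t)$. ∎

### 2.2. Accuracy: The exact order and the exact constant

**Theorem 2.2.1. (Worst-case order).** *Let $\bar\psi:\mathbb N\to[0,1]$ be nonincreasing, and let $0<p\le1/2$. There is a stationary sequence with this $p$, with $|E|=4$ and with $\psi\le\bar\psi$, such that*

$$\liminf_{n\to\infty}H(N_n,N_n^*)\ge c\Big\{p+p\sum_{t=1}^{\ell}\bar\psi(t)\Big\}.$$

*Consequently, up to factors depending only on $a>0$, the supremum of $H(N_n,N_n^*)$ over all $n$ and all stationary sequences with this $p$ and $\psi(t)\le t^{-a}$ is*

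$$p\quad(a>1),\qquad p\log(1/p)\quad(a=1),\qquad p^a\quad(a<1).$$

**Proof.** Occupy the times independently with probability $p$, and colour the occupied times red or blue by fair coins. A red time forms a *couple* with the next occupied time if the latter is blue. Couples are disjoint.

Given this colouring, attach uniform signs $\pm1$ to the occupied times. The two signs of a couple at distance $t$ have correlation $\bar\psi(t)$. Different couples and single times are independent. We record colour and sign.

Consider the past up to time 0 and the future from time $t$. Let $s,s'$ be the signs at the last occupied time of the past and the first occupied time of the future, and let $t'\ge t$ be the distance between these times. If their colours are red and blue, in this order, then

$$\frac{dP_{-+}}{d(P_-\otimes P_+)}=1+(1-p)^{t-1}\bar\psi(t')ss'.$$

Otherwise this density equals 1. Hence $\psi\le\bar\psi$.

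Given the colouring, the sum of the signs in $N_n$ is a sum of independent centred variables bounded by 2. By the ergodic theorem, its conditional variance is almost surely $np(1+v+o(1))$, where

$$v=\frac p2\sum_{t\ge1}(1-p)^{t-1}\bar\psi(t),\qquad \frac p8\sum_{t\le\ell}\bar\psi(t)\le v\le\frac12 .$$

Divided by $(np)^{1/2}$, this sum has limit law $\mathcal N(0,1+v)$. The centred number of points, scaled in the same way, has limit law $\mathcal N(0,1-p)$. For $N_n^*$ both limits are $\mathcal N(0,1)$. Comparing distribution functions at the point 1 gives the lower bound $c\max\{p,v\}$.

For $\psi(t)\le t^{-a}$ we have $\zeta=O(p^a)$, and Corollary 2.1.2 gives the matching upper bound. ∎

**Remark.** If $\bar\psi(1)>0$ in this construction, the average product of consecutive signs has a positive limit. The *ordered* local sample is then asymptotically singular to an iid one. Passing to the point process is therefore essential.

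**Theorem 2.2.2. (Asymptotic constant).** *Fix a nonincreasing sequence $\bar\psi$ with $\sum_{t\ge1}\bar\psi(t)<\infty$. As $p\to0$ and $np\to\infty$, uniformly over the stationary sequences with $\psi\le\bar\psi$,*

$$H(N_n,N_n^*)=\frac p{\sqrt8}\,\Big\|1-\sum_{t\ne0}\chi_t\Big\|+o(p).$$

**Proof.** Fix $m$ with $\bar\psi(m)\le1$. By (3), $\eta=O(p)$. Also $\sup_k\|\gamma_k\|_\infty=O(p)$. The induction in the proof of Theorem 2.1.1 therefore applies with $\theta$ a fixed large multiple of $p$.

Summability gives $s\bar\psi(s)\to0$ and $\sum_{t\le s}t\bar\psi(t)=o(s)$. By (11), $\Delta_k=o(p)$ as $p\to0$ and $k\to\infty$. Iterating (16) a fixed number $i$ of times yields $\|r_n\|_n\le0.93^iC_0\theta+o(p)$. Since $i$ is arbitrary, $\|r_n\|_n=o(p)$. The same holds for $r_n^*$ in the decomposition $d\nu_n^*/dR_n=1+q_n^*+r_n^*$.

Next we show that, under $R_n$ and for $\lambda\ge1$,

$$\mathbb E\,J(f)^4\le C\lambda^4\|f\|_\infty^4. \tag{17}$$

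Given $\Lambda$, let $I_1,I_2$ be the compensated single and double Poisson integrals. With $W=\Lambda-\lambda-\theta$,

$$J(f)=I_2(f)+2WI_1(f_1)+\{W^2-\theta(\lambda+\theta)\}f_0.$$

The conditional fourth moment of $I_j(g)$ is a sum of integrals indexed by partitions of $4j$ variables without singletons, with one integration against $\Lambda Q$ per block (Last and Penrose [14], Chapter 12). It is thus at most $C(1+\Lambda)^{2j}\|g\|_\infty^4$. The $i$th cumulant of $\Lambda$ is $(i-1)!\lambda\theta^{i-1}$, so $\mathbb EW^8+\mathbb E(1+\Lambda)^4\le C\lambda^4$. The Cauchy–Schwarz inequality now gives (17).

The operator $\Gamma^{-1}=(\mathrm{Id}-\frac\theta{1+\theta}\Pi)^{\otimes2}$ has norm at most 4 on bounded functions. By (9) and (17), $q_n$ and $q_n^*$ are $O(p)$ in $L^4(R_n)$. For $x=q+r\ge-1$,

$$|(1+x)^{1/2}-1-x/2|\le\tfrac12\min\{|x|,x^2\}\le2q^2+|r|.$$

Hence $H(N_n,N_n^*)=\frac12\|q_n-q_n^*\|_n+o(p)$. By (9) and (10),

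$$\|q_n-q_n^*\|_n^2=\frac{\lambda}{2(\lambda+\theta)}\langle\Gamma^{-1}\gamma_n,\gamma_n\rangle=\tfrac12\|\gamma_n\|^2(1+o(1)).$$

Finally, $\gamma_n/p$ differs from $-1+\sum_{t\ne0}\chi_t$ by at most $2\sum_t\min\{1,t/n\}\bar\psi(t)=o(1)$. ∎

### 2.3. Applications: The regression case

Let $(X_i,Y_i)$ be stationary in $\mathbb R^d\times\mathbb R^{d'}$, and fix $x\in\mathbb R^d$. We record $Y_i$ whenever $X_i$ lies in the cube with centre $x$ and side $h$. Suppose that $(X_0,Y_0)$ has a density $f$ on a strip around $x$, with $0<g(x):=\int f(x,y)\,dy<\infty$. Suppose further that, uniformly in $y$ and small $z$,

$$f(x+z,y)^{1/2}=f(x,y)^{1/2}\{1+z\cdot\phi_1(y)+O(|z|^2\phi_2(y))\}, \tag{18}$$

where $\int(|\phi_1|^4+\phi_2^4)f(x,y)\,dy<\infty$.

Let $N_n^{**}$ be the Poisson process with intensity $nh^df(x,y)\,dy$. Its points are independent draws from the conditional law of $Y_0$ given $X_0=x$. Theorem 2.1.2 of [7] states that (18) implies $H(N_n^*,N_n^{**})=O((nh^{d+4})^{1/2})$. That comparison involves only the law of a single observation.

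**Corollary 2.3.1.** *Assume (18), and suppose that $\psi\le\bar\psi$ for all small $h$, where $\bar\psi$ is finite and nonincreasing. If $\sum_t\bar\psi(t)<\infty$, then*

$$H(N_n,N_n^{**})=O\big(h^d+(nh^{d+4})^{1/2}\big).$$

*If only $\sum_jj^{-1/2}\bar\psi(2^j)<\infty$, the same holds with $h^d$ replaced by a quantity which is free of $n$ and tends to zero with $h$.*

**Proof.** Use $p=O(h^d)$, Corollary 2.1.2 and the triangle inequality. In the second case, $p\sum_{t\le\ell}\bar\psi(t)\to0$ because $\bar\psi(t)\to0$, and $\zeta\to0$ by dominated convergence. ∎

The first bound is the one obtained for independent data in Corollary 2.1.3 of [7]. Thus, for summable $\bar\psi$, the normal approximation for kernel estimators in Theorem 2.2.1 of [7] holds with the same order of error. Its proof uses the data only through this bound.

The mixing assumption can be checked locally. Define $\psi^\circ(t)$ like $\psi(t)$, but only with events $A\subset\{\xi_0\in E\}$ and $A'\subset\{\xi_t\in E\}$. The induction in the next proof follows that of the local lemma of Erdős and Lovász [6].

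**Lemma 2.3.2.** *Let $\psi^\circ(t)\le D\omega^{2t}$ for all $t\ge1$, where $0<\omega<1$. Put $K=1+2D/(1-\omega)$. If $Kp\le1-\omega$, then*

$$\psi(t)\le4D(1-\omega)^{-2}\omega^{2t-2},\qquad t\ge1.$$

**Proof.** Let $F\ge0$ be a bounded function of $\xi_{-k},\dots,\xi_0$. Obtain $F_u$ by replacing its last $u$ arguments by $\partial$. Then $F_{k+1}$ is constant. The difference $F_u-F_{u+1}$ depends only on times up to $-u$, and vanishes unless $-u$ is occupied.

Suppose that the conditional probability that a time is occupied, given up to $k$ immediately preceding values, is at most $Kp$. This is true for $k=0$. Then, for $0\le u\le k$,

$$\mathbb EF_u\ge\mathbb E\big(F_{u+1}1\{\xi_{-u}=\partial\}\big)\ge\omega\,\mathbb EF_{u+1},$$

and so

$$\mathbb E|F_u-F_{u+1}|\le2\omega^{-u-1}\mathbb EF. \tag{19}$$

Telescoping, and using the analogue of (1) for $\psi^\circ$, gives

$$|\operatorname{Cov}(F,1\{\xi_1\in E\})|\le\sum_{u\ge0}2D\omega^{u+1}p\,\mathbb EF\le(K-1)p\,\mathbb EF .$$

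This is the supposition for $k+1$. Hence (19) holds for every $k$, and it also holds in reversed time. For a bounded $G\ge0$ depending on finitely many of $\xi_t,\xi_{t+1},\dots$, telescoping both functions gives

$$|\operatorname{Cov}(F,G)|\le\sum_{u,v\ge0}4D\omega^{2t+u+v-2}\,\mathbb EF\,\mathbb EG .$$

Approximation by cylinder events completes the proof. ∎

**Example (Gaussian covariates).** Let $(X_i)$ be a stationary nondegenerate Gaussian AR(1) sequence. The density of $(X_0,X_t)$ relative to the product of its marginals tends to 1 geometrically, uniformly on compact sets. By the Markov property, Lemma 2.3.2 applies to the sequence which records $X_i$ inside a small window, with constants free of $h$.

Let $Y_i=\varphi(X_i,e_i)$, where $(e_i)$ is stationary, independent of $(X_i)$, and has summable ψ-mixing coefficients. For independent sequences the densities of $P_{-+}$ relative to $P_-\otimes P_+$ multiply. The mixing assumption of Corollary 2.3.1 therefore holds with a summable $\bar\psi$.

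### 2.4. Applications: The autoregressive case and extremes

Let $(U_i)$ be stationary in $[0,1]$, and put $X_i=(U_{i-d+1},\dots,U_i)$ and $Y_i=U_{i+1}$. A response is now part of the next covariate, so the first few coefficients $\psi(t)$ need not stay bounded as $h\to0$. For $x\in(0,1)^d$ define the *period*

$$\tau:=\min\{t\in\{1,\dots,d\}:x_{k+t}=x_k\text{ for }1\le k\le d-t\}.$$

**Theorem 2.4.1.** *Suppose that $(U_i)$ has summable ψ-mixing coefficients $\psi_U$, and that the conditional density of $U_1$ given the past lies between $1/D$ and $D$. Then, as $h\to0$,*

$$\sup_nH(N_n,N_n^*)=O(h^{\tau-1/2}).$$

*For independent uniform $U_i$, this order is exact at every $x\in(0,1)^d$.*

**Proof.** We have $p\asymp h^d$, and $Q$ has a density between $1/D$ and $D$. For $t>d$ we have $\psi(t)\le\psi_U(t-d)$. We can therefore fix $m>d$ with $\psi(m)\le1$ for all $h$, and then $\eta+\zeta=\kappa_m+O(h^d)$.

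Write the window as $S_1\times\dots\times S_d$. Let $i$ and $i+t$ be consecutive elements of a cluster $T$ whose times are all occupied. For small $h$ this forces $t\ge\tau$.

If $t\le d$, the response $Y_i$ must lie in $S_{d-t+1}$. Moreover, each of the $t-1$ variables $U_{i+2},\dots,U_{i+t}$ must lie in an interval of length $h$. If $t>d$, each of the $d$ coordinates of $X_{i+t}$ must lie in such an interval. In both cases, these constrained variables other than $Y_i$ are not responses at times in $T$.

Any $k$ of the $U_i$ have a joint density bounded by $D^k$. Thus, up to a constant factor per element of $T$, the function $w_T$ is bounded by $h^d$ times one factor for each gap. This factor is $h^{t-1}1_{S_{d-t+1}}(y_i)$ for $\tau\le t\le d$, and $h^d$ for $t>d$. The factors involve different variables, and each has norm $O(h^{\tau-1/2})$.

There are at most $m^{j-1}$ clusters with $j$ elements starting at 0. Hence $\kappa_m=O(h^{\tau-1/2})$, and (7) gives the upper bound.

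For independent uniform $U_i$ we have $p=h^d$ and $\chi_t=0$ for $|t|>d$. With $S=S_{d-\tau+1}$, the symmetric kernel $\gamma=\lim_n\gamma_n$ satisfies

$$\gamma(y,y')\ge h^{\tau-1}1_S(y)-(2d+1)h^d.$$

Put $f=h^{-1/2}1_S$. Then $\langle\gamma,f\otimes1\rangle\ge h^{\tau-1/2}/2$ for small $h$. By polarization, one of the functions $f_\pm=f\pm1$ satisfies $|\langle\gamma,f_\pm\otimes f_\pm\rangle|\ge h^{\tau-1/2}$, while $1\le\|f_\pm\|^2\le4$.

By (4) and the central limit theorem for $d$-dependent sequences, the centred and scaled statistics $N_n(f_\pm)$ and $N_n^*(f_\pm)$ have normal limits whose variances differ by at least $h^{\tau-1/2}$. Therefore $\liminf_nH(N_n,N_n^*)\ge c\,h^{\tau-1/2}$. ∎

For $d=1$, under these assumptions and (18), we obtain $H(N_n,N_n^{**})=O(h^{1/2}+(nh^5)^{1/2})$. This tends to zero throughout the range $nh^5\to0$ used in [7], whereas the bound $np^2$ requires $nh^2\to0$.

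**Example (Continued fractions).** Under the Gauss measure, the partial quotients $a_1,a_2,\dots$ are stationary, with ψ-mixing coefficients bounded by $D\omega^t$ for some $\omega<1$ (see [9], formula (1.7)). Pass to the two-sided stationary extension, and record $a_i$ whenever $a_i\ge u$, where $u\in\mathbb N$. Then $p=\log_2(1+1/u)$. By Corollary 2.1.2, for all $n$ and $u$ the entire array

$$\big(\#\{i\le n:a_i=k\}\big)_{k\ge u}$$

is within Hellinger distance $C/u$ of independent Poisson variables with the same means.

Ghosh et al. [9] obtain a variational bound of order $(\log n)/n$ for the total count when $u$ is of order $n$. The present bound removes the logarithm, covers all the counts jointly, and tends to zero however slowly $u$ increases.

## References

[1] **Arratia R., Goldstein L. and Gordon L.**, Two moments suffice for Poisson approximations: the Chen–Stein method, *Ann. Probab.*, **17** (1989), 9–25.

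[2] **Barbour A.D., Holst L. and Janson S.**, *Poisson Approximation*, Oxford University Press, Oxford, 1992.

[3] **de Bernardini D.F., Gallesco C. and Popov S.**, On uniform closeness of local times of Markov chains and i.i.d. sequences, arXiv:1610.02532.

[4] **Chen L.H.Y. and Xia A.**, Stein's method, Palm theory and Poisson process approximation, *Ann. Probab.*, **32** (2004), 2545–2569.

[5] **Eagleson G.K.**, Polynomial expansions of bivariate distributions, *Ann. Math. Statist.*, **35** (1964), 1208–1215.

[6] **Erdős P. and Lovász L.**, Problems and results on 3-chromatic hypergraphs and some related questions, in *Infinite and Finite Sets*, North-Holland, Amsterdam, 1975, 609–627.

[7] **Falk M. and Marohn F.**, Laws of small numbers: Some applications to conditional curve estimation, in *Probability Theory and Applications*, Kluwer, Dordrecht, 1992.

[8] **Falk M. and Reiss R.-D.**, Poisson approximation of empirical processes, *Statist. Probab. Letters*, **14** (1992), 39–48.

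[9] **Ghosh A., Kirsebom M.S. and Roy P.**, Continued fractions, the Chen–Stein method and extreme value theory, arXiv:1904.07582.

[10] **Han Y. and Niles-Weed J.**, Approximate independence of permutation mixtures, arXiv:2408.09341.

[11] **Hart J.D.**, Some automated methods of smoothing time-dependent data, *J. Nonparametr. Statist.*, **6** (1996), 115–142.

[12] **Ibragimov I.A.**, A note on the central limit theorem for dependent random variables, *Theory Probab. Appl.*, **20** (1975), 135–141.

[13] **Jona-Lasinio G.**, The renormalization group: A probabilistic view, *Nuovo Cimento B*, **26** (1975), 99–119.

[14] **Last G. and Penrose M.**, *Lectures on the Poisson Process*, Cambridge University Press, Cambridge, 2018.

[15] **Neumann M.H.**, Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations, *Ann. Statist.*, **26** (1998), 2014–2048.

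[16] **Roos B.**, Refined total variation bounds in the multivariate and compound Poisson approximation, arXiv:1509.04167.
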